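\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}

\title{Smallest Intersecting Balls via Supporting Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zheng and Tan showed that the smallest ball meeting $n$ compact convex sets can be approximated within a factor $1+\eps$ using $O(R^2\log n/\eps^2)$ rounds of linear optimization, where $R$ is the diameter of the input divided by the optimal radius. We give a short proof that uses only expansions of squared Euclidean norms and the Cauchy--Schwarz inequality. The algorithm is a single loop that needs no estimate of the diameter or the radius, and its bound has no $\log n$ factor.
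\end{abstract}

\noindent\textbf{Keywords:} smallest intersecting ball, relaxation method, approximation algorithm

\section{Introduction}

Let $\Omega_1,\dots,\Omega_n$ be nonempty compact convex subsets of $\bR^d$. The \emph{smallest intersecting ball} (SIB) problem asks for a ball that meets all of them and has the least possible radius $r^*$. For singletons this is the smallest enclosing ball problem, and for $n=2$ it amounts to computing the distance between two convex sets.

Earlier work includes exact algorithms in the plane~\cite{JMB}, streaming algorithms for disjoint balls~\cite{SA}, and subgradient and smoothing methods~\cite{NAS,AGNR}. Zheng and Tan~\cite[Theorem~3]{ZT} obtained a $(1+\eps)$-approximation algorithm that works in any dimension and accesses the objects only through linear optimization. Their proof, given in~\cite{ZTfull}, is the only earlier one we know. It solves a zero-sum game over a product of second-order cones by multiplicative weights, and it relies on the spectral theory of Euclidean Jordan algebras and a Golden--Thompson inequality for them. Further steps, including a doubling trick, deal with the fact that the diameter of the input and $r^*$ are unknown.

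This note proves their theorem without any of these tools, and saves a factor $\log n$ in the running time. We keep one supporting halfspace per object and repeatedly move a point a fraction $\eps/4$ of the way to the farthest halfspace. The analysis expands two squared norms and combines the results in one inequality.

The ingredients are known. The closest scheme is the robust optimization framework of Ho-Nguyen and K{\i}l{\i}n\c{c}-Karzan~\cite{HK}, which builds on Ben-Tal et al.~\cite{BHKM}. It runs a separate learner for each constraint and steps against the most violated one. That idea is what avoids the $\log n$ here. Steering a linear optimization oracle by accumulated differences from an unconstrained iterate appears in Asgari and Neely~\cite{AN}, and is akin to Gilbert's algorithm~\cite{Gil}. Our step is that of the relaxation method~\cite{Agm,MS}, and it resembles the farthest-point step of B\u{a}doiu and Clarkson~\cite{BC}. The first expansion adapts the perceptron and approachability arguments~\cite{Nov,Bla}, and the second is the usual one for gradient descent~\cite{Zin}. The stopping test sums affine lower bounds, as in~\cite{Nes}. What we add is a scale-free combination of these ideas, together with inequality~\eqref{eq:key} below, which bounds both the iterates and their number. It makes projection onto a bounded domain, guessing of parameters and restarts unnecessary.

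\section{SIB and Supporting Halfspaces}

Write $\cX$ for the convex hull of $\Omega_1\cup\dots\cup\Omega_n$ and $D$ for its diameter, which is also the diameter of the input. Projecting a point onto $\cX$ does not increase its distance to any point of $\cX$. Since $\cX$ is compact, there is therefore an optimal ball $B(x^*,r^*)$ with $x^*\in\cX$, and $r^*\le D$. We assume $r^*>0$, so that $R:=D/r^*$ is defined. In particular $n\ge2$.

We access the input exactly as in~\cite{ZT}. In the game considered there, the max-player picks vectors $y_1,\dots,y_n\in\bR^d$ with $\sum_i\|y_i\|\le1$. A \emph{best response} is a minimizer of
\[
  \sum_{i=1}^n y_i^\top(x-v_i)
  \qquad\text{over}\qquad
  (x,v_1,\dots,v_n)\in\cX\times\Omega_1\times\dots\times\Omega_n .
\]
Positive scaling does not change the minimizers, so the constraint on the $y_i$ is immaterial. The variables separate, so one best response gives, for all $i$ at once, a maximizer of $y_i^\top v$ over $v\in\Omega_i$. The best response to $(c,0,\dots,0)$ gives a minimizer of $c^\top x$ over $x\in\cX$. We need nothing else about the game.

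\begin{lemma}\label{lem}
Let $x,u_1,\dots,u_n\in\bR^d$. For each $i$, let $v_i$ maximize $u_i^\top v$ over $v\in\Omega_i$, so that
\[
  \Omega_i\subseteq H_i:=\{h\in\bR^d: u_i^\top h\le u_i^\top v_i\}.
\]
(If $u_i=0$, then $H_i=\bR^d$.) Among these sets let $H_j$ be one farthest from $x$, let $p$ be its point nearest to $x$, and let $g=\|x-p\|$. Then
\[
  \textup{(a)}\ \ u_i^\top(x-v_i)\le g\,\|u_i\|\ \text{ for all } i,
  \qquad\qquad
  \textup{(b)}\ \ (x-p)^\top(x^*-p)\le g\,r^*.
\]
\end{lemma}

\begin{proof}
(a) Some $h\in H_i$ has $\|x-h\|\le g$, and $u_i^\top(x-v_i)\le u_i^\top(x-h)\le g\|u_i\|$.

(b) Take $v\in\Omega_j\cap B(x^*,r^*)$. As $v\in H_j$ and $p$ is the projection of $x$ onto $H_j$, we have $(x-p)^\top(v-p)\le0$. Hence $(x-p)^\top(x^*-p)\le(x-p)^\top(x^*-v)\le g\,r^*$.
\end{proof}

\section{Algorithm}

Fix $0<\eps\le1$. A \emph{$(1+\eps)$-approximate solution} is a ball of radius at most $(1+\eps)r^*$ that meets every $\Omega_i$. To find one, put $\eta=\eps/4$, take a point $x_1\in\cX$ from any best response, and set $u_{i,0}=0$ for all $i$. Iteration $t=1,2,\dots$ consists of three steps.

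\begin{enumerate}
\item \textbf{Query.} Compute the points $v_{1,t},\dots,v_{n,t},p_t$ and the distance $g_t=\|x_t-p_t\|$ of Lemma~\ref{lem}, for $x=x_t$ and $u_i=u_{i,t-1}$.

\item \textbf{Move.} Set
\[
  x_{t+1}=x_t-\eta\,(x_t-p_t),
  \qquad
  u_{i,t}=u_{i,t-1}+(x_t-v_{i,t})\quad\text{for all } i.
\]

\item \textbf{Test.} Let
\[
  r_t=\frac1t\max_i\|u_{i,t}\|,\qquad
  G_t=\sum_{k=1}^t g_k,\qquad
  \ell_t(z)=\sum_{k=1}^t(x_k-p_k)^\top(z-p_k),
\]
and let $z_t$ minimize the affine function $\ell_t$ over $\cX$. If $\ell_t(z_t)>(1-2\eta)\,G_t\,r_t$, stop and return $B(\bar x_t,r_t)$, where $\bar x_t=\frac1t\sum_{k=1}^t x_k$.
\end{enumerate}

The following is Theorem~3 of~\cite{ZT} with the factor $\log n$ removed.

\begin{theorem}\label{thm}
The algorithm returns a $(1+\eps)$-approximate solution of the SIB problem after at most $225R^2/\eps^2+1$ iterations. If a best response takes $O(S)$ time, the total running time is $O\big(R^2(S+nd)/\eps^2\big)$.
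\end{theorem}

\begin{proof}
\emph{Correctness.} The point $\bar x_t-u_{i,t}/t=\frac1t\sum_{k\le t}v_{i,k}$ lies in $\Omega_i$ by convexity. So in every iteration $B(\bar x_t,r_t)$ meets all the objects, and $r^*\le r_t$. Summing Lemma~\ref{lem}(b) gives $\ell_t(z_t)\le\ell_t(x^*)\le G_t r^*$. If the test succeeds, then $G_tr^*>(1-2\eta)G_tr_t$. This forces $G_t>0$ and $r_t<r^*/(1-\eps/2)\le(1+\eps)r^*$.

\medskip
\emph{Number of iterations.} Call a point \emph{near} if it is within distance $3D$ of every point of $\cX$. Certainly $x_1$ is near. Suppose that $x_1,\dots,x_t$ are near and that the test fails in iteration $t$. We show that $x_{t+1}$ is near and that $t\le225R^2/\eps^2$. The bound on the number of iterations then follows by induction.

First, $\|u_{i,k}\|\le G_k+3D\sqrt k$ for all $i$ and $0\le k\le t$. This holds for $k=0$, with $G_0=0$. If it holds for $k-1$, then Lemma~\ref{lem}(a) and $\|x_k-v_{i,k}\|\le3D$ give
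\begin{align*}
  \|u_{i,k}\|^2
  &\le\|u_{i,k-1}\|^2+2g_k\|u_{i,k-1}\|+9D^2
   \le\big(\|u_{i,k-1}\|+g_k\big)^2+9D^2\\
  &\le\big(G_k+3D\sqrt{k-1}\big)^2+9D^2
   \le\big(G_k+3D\sqrt k\big)^2 .
\end{align*}
Taking $k=t$, we obtain
\begin{equation}\label{eq:radius}
  r_t\le\frac{G_t}{t}+\frac{3D}{\sqrt t}.
\end{equation}

Second, for every $z$ and $k$, writing $x_k-z=(x_k-p_k)-(z-p_k)$ in the cross term gives
\[
  \|x_{k+1}-z\|^2=\|x_k-z\|^2+2\eta\,(x_k-p_k)^\top(z-p_k)-(2\eta-\eta^2)\,g_k^2 .
\]
Sum this over $k\le t$ with $z=z_t$, and use $\|x_1-z_t\|\le D$ and $\sum_{k\le t}g_k^2\ge G_t^2/t$:
\[
  \|x_{t+1}-z_t\|^2\le D^2+2\eta\,\ell_t(z_t)-(2\eta-\eta^2)\frac{G_t^2}{t}.
\]
Since the test fails, \eqref{eq:radius} yields $\ell_t(z_t)\le(1-2\eta)G_t^2/t+3DG_t/\sqrt t$. Substituting this and putting $q=\eta G_t/\sqrt t$, we arrive at
\begin{equation}\label{eq:key}
  \|x_{t+1}-z_t\|^2\;\le\;D^2+6Dq-3q^2\;=\;4D^2-3(q-D)^2 .
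\end{equation}

Both claims follow from~\eqref{eq:key}. Its right side is at most $4D^2$, so $x_{t+1}$ is within $2D$ of $z_t\in\cX$ and hence is near. Its left side is nonnegative, so $q\le3D$, and \eqref{eq:radius} gives
\[
  r^*\le r_t\le\frac{q/\eta+3D}{\sqrt t}\le\frac{15D}{\eps\sqrt t},
  \qquad\text{that is,}\qquad t\le\frac{225R^2}{\eps^2}.
\]

\emph{Running time.} We count arithmetic operations and square roots at unit cost. The vectors $u_{i,t}$ and $t\bar x_t$, the number $G_t$ and the $d+1$ coefficients of $\ell_t$ are kept as running sums. Projecting a point onto a halfspace takes $O(d)$ time. An iteration therefore costs $O(nd)$ operations and two best responses, one for all the $v_{i,t}$ and one for $z_t$. As $R/\eps\ge1$, the stated bound follows.
\end{proof}

Table~\ref{table} specializes the theorem to the objects treated in~\cite{ZT}. A linear function is optimized over $\cX$ by optimizing it over each $\Omega_i$ and keeping the best answer, so it is enough to maximize $u^\top v$ over a single object. For the convex hull of a list of points, we scan the list. For a box or a ball, the maximizer takes $O(d)$ time to write down. For an ellipsoid $\{v:(v-c)^\top A(v-c)\le1\}$ and $u\ne0$, it is $c+A^{-1}u/\sqrt{u^\top A^{-1}u}$, which takes $O(d^2)$ time once $A$ has been inverted.

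\begin{table}[ht]
\centering
\caption{Time to compute a $(1+\eps)$-approximate SIB}\label{table}
\medskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l||c|c|}
\hline
Objects & Zheng and Tan~\cite{ZT} & Theorem~\ref{thm}\\
\hline\hline
Convex polytopes & $O(R^2(N+nd)\log n/\eps^2)$ & $O(R^2(N+nd)/\eps^2)$\\
Axis-aligned boxes, balls & $O(R^2nd\log n/\eps^2)$ & $O(R^2nd/\eps^2)$\\
Ellipsoids & $O(nd^\omega+R^2nd^2\log n/\eps^2)$ & $O(nd^\omega+R^2nd^2/\eps^2)$\\
\hline
\end{tabular}

\medskip
{\small Here $N$ counts the nonzero input coordinates, and $O(d^\omega)$ is the cost of inverting a $d\times d$ matrix.}
\end{table}

\end{document}
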